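# Shrinking-ball Q-learning converges along every recurrent trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang, Hu and Peng proved that a shrinking-ball Q-learning algorithm converges uniformly on a compact Euclidean state space. They assume a positive Lipschitz transition density, a polynomial exploration rate, and a uniform Lipschitz bound on the algorithm's own iterates. We modify the algorithm and remove these assumptions. The state space may be any Polish space, the rewards may be unbounded with infinite variance, and the learning policy may depend on the whole history. Under continuity and integrability conditions, the estimates converge almost surely to the optimal Q-function at all recurrent states, provided every action keeps being tried near each of them. We show that no method can dispense with this proviso and that a simple policy always meets it. For Lipschitz problems, the same algorithm gives error bounds along arbitrary trajectories and attains the optimal rate under standard coverage, without knowing the dimension.

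*Keywords:* Stochastic optimal control; Q-learning; General state spaces; Almost sure convergence

## 1. Introduction

Q-learning solves a Markov decision process (MDP) from observed transitions alone. For finite MDPs, its convergence asks only one thing of the trajectory: every state–action pair must be visited infinitely often [2,3]. The trajectory need not be stationary, and visits may be arbitrarily rare. In continuous state spaces, the known theorems ask for much more.

Hu, Yang, Hu and Peng [1] average Q-learning targets over shrinking balls [4] of radius $r_t$ and interpolate the results. Their Theorem 1 gives uniform convergence to the optimal Q-function $Q^*$ with probability one (w.p.1). Its main hypotheses are:

- a compact state space in $\mathbb R^d$, finitely many actions, and bounded rewards with Lipschitz means;
- a positive Lipschitz transition density;
- radii $\Omega(t^{-\gamma_2})$ and action probabilities $\Omega(t^{-\gamma_3})$ with $\gamma_3+\gamma_2d<1/2$;
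- a uniform Lipschitz bound on the interpolants.

The last hypothesis concerns the output of the algorithm. In Section 4 we show that, for some admissible parameters, no interpolation method satisfies it.

In this paper we prove convergence under the continuous counterpart of "visited infinitely often" (Theorem 1). No density, mixing, invariant measure, exploration rate or hypothesis on the iterates is needed. Compact state spaces, finite action sets and bounded rewards are not needed either. The recurrence condition is necessary (Proposition 1), and it can always be enforced (Corollary 1).

The algorithm has to change, because no deterministic radius schedule works under recurrence alone. We attach nested balls to each visited pair. A second Q-learning recursion then measures the resolution at which each estimate was obtained, including the resolution of the estimates it was bootstrapped from. This quantity decides which ball to use, and it also yields finite-time bounds (Theorem 2).

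Other almost sure results rely on ergodic behavior and reach an approximation of $Q^*$. The limit of interpolation-based Q-learning [5] depends on the stationary distribution, although a variant converges to $Q^*$ in probability. Quantized Q-learning [6] converges, under an ergodicity condition, to the Q-function of a finite model. The recent methods of Wang [7,8] assume uniform ergodicity and converge to the fixed point of a smoothed Bellman operator.

Among finite-time results for Lipschitz models, Shah and Xie [9] need $\tilde O(\varepsilon^{-3})$ covering times for accuracy $\varepsilon$. Zhao and Lai [10] obtain the optimal order $\tilde O(\varepsilon^{-d-2})$ when a multi-step transition density is bounded below, and they bound an averaged error on unbounded spaces. Hitting-time bounds for finite MDPs appear in [11]. Optimistic methods [12,13] choose their own actions and use a known Lipschitz constant. For regression, consistency under arbitrary sampling was established in [14].

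To our knowledge, Theorem 1 is the first to give almost sure convergence of Q-learning to $Q^*$ on general state spaces under recurrence alone. Several ingredients are borrowed:

- Fixed-size batches are used in delayed Q-learning [15].
- Uncertainty is propagated by a Bellman recursion in [16].
- Truncated means are standard for heavy tails [17].
- The proof uses half-relaxed limits [18], which Munos [19] applied to reinforcement learning, and a Fatou argument for varying measures in the spirit of [20].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains examples, and Section 5 concludes.

## 2. Q-learning for MDPs with general state spaces

Let the state space $S$ be a complete separable metric space and the action space $A$ a compact metric space. Equip $X=S\times A$ with the maximum of the two metrics, and write $B(x,\rho)$ for an open ball. When $A$ is finite, distinct actions are at distance one. Let $\beta\in(0,1)$ be the discount factor and $H=1/(1-\beta)$.

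At $x=(s,a)$, a Borel kernel generates a reward $r$ and a next state $s'$. We write $E_x$ for expectation under this kernel and $P(\cdot|x)$ for the law of $s'$. For a function $g$ on $X$, put $\bar g(s)=\sup_a g(s,a)$. Bellman's equation is

$$Q^*(x)=E_x[r+\beta V^*(s')],\qquad V^*(s)=\sup_aQ^*(s,a).\tag{1}$$

We observe one trajectory $x_t=(s_t,a_t)$ with rewards $r_t$, on a complete probability space. Let $\mathscr G_t$ and $\mathscr F_t$ be the histories just before and just after $a_t$ is chosen. The learning policy is arbitrary. We require only that, given $\mathscr F_t$, the pair $(r_t,s_{t+1})$ is drawn from the kernel at $x_t$.

### 2.1. Algorithm description

The algorithm maintains an approximator $\mathbb Q_t$ and an *effective radius* $u_t:X\to(0,1]$. Let $V_t(s)=\sup_a\mathbb Q_t(s,a)$, and let $[y]_c$ be the projection of $y$ onto $[-c,c]$.

**Step 0.** Choose $\delta\in(0,1)$, $c>0$ and $K\ge0$. Put $\Gamma_l=2\ln(4(l+1)^3/\delta)$, $\mathbb Q_0\equiv0$, $u_0\equiv1$ and $t=0$.

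**Step 1.** Choose $a_t$, observe $r_t$ and $s_{t+1}$, and compute
$$Y_t=r_t+\beta V_t(s_{t+1}),\qquad U_t=\bar u_t(s_{t+1}).$$
For each $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge1/(t+2)$, create a ball $b=B(x_t,\rho)$. Give it the radius $\rho_b=\rho$, the quota $m_b=\lceil\Gamma_t/\rho^2\rceil$ and the cutoff $c_b=c/\sqrt\rho$. Set $N(b)=Q(b)=u(b)=0$.

**Step 2.** For every ball $b\ni x_t$ with $N(b)<m_b$, increase $N(b)$ by one, put $\alpha=1/N(b)$, and update
$$Q(b)\leftarrow(1-\alpha)Q(b)+\alpha[Y_t]_{c_b},$$
$$u(b)\leftarrow(1-\alpha)u(b)+\alpha\big((1-\beta)\rho_b+\beta U_t\big).$$
A ball is *complete* once $N(b)=m_b$.

**Step 3.** For $y\in X$, let $b=b_{t+1}(y)$ minimize $u(b)$ among the complete balls containing $y$, with ties broken by order of creation. Set $u_{t+1}(y)=u(b)$, and choose $\mathbb Q_{t+1}$ so that
$$|\mathbb Q_{t+1}(y)-Q(b)|\le K\rho_b.\tag{2}$$
If there is no such ball, set $u_{t+1}(y)=1$ and $\mathbb Q_{t+1}(y)=0$. Increase $t$ by one and return to Step 1.

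Like the method of [1], this one is asynchronous, needs no grid, and uses each transition only when it is observed. For finite $A$ and $K=0$, iteration $t$ takes $O(t\ln t)$ operations.

When $K>0$, any approximator, such as kriging or a neural network, may be used after clipping its output to the band (2). We assume that $\mathbb Q_t$ is determined by $\mathscr G_t$ and that $V_t$ is jointly measurable. For $K=0$ this is automatic, as it is for $\bar u_t$: the level sets are $F_\sigma$, and projection along the compact set $A$ preserves this property.

From now on, $Q(b)$ and $u(b)$ denote the final values of a complete ball. Complete balls are open and never change, and
$$(1-\beta)\rho_b\le u(b)<1.\tag{3}$$
Hence $u_t(y)$ is non-increasing in $t$ and upper semicontinuous in $y$.

## 3. Convergence analysis

Balls are labeled by creation time and radius. Let $I_b$ be the set of times at which $b$ is updated, and put $\langle\xi_t\rangle_b=m_b^{-1}\sum_{t\in I_b}\xi_t$. We write $P_t=P(\cdot|x_t)$ and $P_tg=\int g\,dP_t$.

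For functions $g_t$, let $\limsup^*g_t(x)$ be the supremum of $\limsup_i g_{t_i}(y_i)$ over all $t_i\to\infty$ and $y_i\to x$. Extracting a convergent sequence of nearly maximizing actions shows that
$$\limsup{}^*\bar g_t(s)\le\sup_a\limsup{}^*g_t(s,a).\tag{4}$$

We also use Lévy's form of the Borel–Cantelli lemma [21]. If $(\mathscr H_t)$ is a filtration and $D_t\in\mathscr H_{t+1}$, then w.p.1 infinitely many $D_t$ occur if and only if $\sum_t\Pr(D_t|\mathscr H_t)=\infty$.

**Assumptions:**

**A1.** *There are a continuous $w:S\to[1,\infty)$ and constants $C_r<\infty$ and $\lambda\in[\beta,1)$ such that $E_x|r|\le C_rw(s)$ and $\beta E_xw(s')\le\lambda w(s)$ for all $x=(s,a)$. For each $\varepsilon>0$ there is $D\ge0$ such that $w(\tilde s)\le(1+\varepsilon)w(s)+D$ whenever $s$ and $\tilde s$ are within distance one.*

**A2.** *Equation (1) has a solution with $Q^*$ and $V^*$ Borel and $Q^*/w$ bounded. For some Borel set $S_0\subseteq S$, it is continuous at every point of $S_0\times A$.*

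**A3.** *For every convergent sequence $(y_i)$ in $X$:*

*(i) $|r|+w(s')$ is uniformly integrable under the laws $E_{y_i}$;*

*(ii) a subsequence of $P(\cdot|y_i)$ converges weakly to a probability measure carried by $S_0$.*

These assumptions concern the model only. A1 is the usual weighted-norm condition of dynamic programming [22], with a growth restriction that admits weights such as $1+|s|^p$. Three cases are worth noting.

- If $S$ is compact, the rewards are bounded and $Q^*$ is continuous, then A1–A3 hold with $w\equiv1$ and $S_0=S$, whatever the transition kernel. This includes the models of [1].
- Call a model *weakly continuous* if A1 and A3(i) hold, $E_xr$ is continuous, and $P(\cdot|x)$ is weakly continuous. Its Bellman operator preserves continuity and is a $\lambda$-contraction in the $w$-weighted norm. So A1–A3 hold with $S_0=S$.
- On a compact subset of $\mathbb R^d$ with bounded rewards and uniformly bounded transition densities, $Q^*$ may be discontinuous over a Lebesgue-null set of states.

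Call a point *recurrent* if the trajectory enters each of its neighborhoods infinitely often. Let $S_\infty$ and $X_\infty$ be the random closed sets of recurrent states and recurrent pairs. Define
$$C=S_\infty\cap S_0,\qquad\mathcal E=\{X_\infty=S_\infty\times A\}.$$
Thus $\mathcal E$ says that every action keeps being tried near every recurrent state. It is a coanalytic set of paths, and hence an event.

### 3.1. Almost sure convergence

The first lemma controls the noise in all balls at once.

**Lemma 1.** *Let $\xi_{b,t}$ be $\mathscr F_{t+1}$-measurable, with $E[e^{\zeta\xi_{b,t}}|\mathscr F_t]\le e^{\zeta^2\sigma_b^2/2}$ for all real $\zeta$, where $\sigma_b>0$ is deterministic. The expected number of balls that become complete with $|\langle\xi_{b,t}\rangle_b|>\sigma_b\rho_b$ is less than $\delta$.*

**Proof.** Let $b$ be created at time $l$. Since $\{t\in I_b\}\in\mathscr F_t$, the process
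$$\exp\sum_{t<n}\mathbf 1\{t\in I_b\}\big(\zeta\xi_{b,t}-\zeta^2\sigma_b^2/2\big)$$
is a nonnegative supermartingale. On the event in question, it exceeds $e^{m_b\rho_b^2/2}\ge e^{\Gamma_l/2}$ for one of $\zeta=\pm\rho_b/\sigma_b$. By the maximal inequality, this has probability at most $\delta/(2(l+1)^3)$. At most $l+1$ balls are created at time $l$, so the probabilities sum to at most $\delta\pi^2/12$. ∎

Define $\hat Y_{b,t}=E_{x_t}[r+\beta V_t(s')]_{c_b}$, the integral of the truncated target with $V_t$ held fixed. By Hoeffding's lemma, Lemma 1 applies to $[Y_t]_{c_b}-\hat Y_{b,t}$ with $\sigma_b=c_b$, and to $U_t-P_t\bar u_t$ with $\sigma_b=1$. Hence, w.p.1, all but finitely many complete balls satisfy
$$|Q(b)-\langle\hat Y_{b,t}\rangle_b|\le c\sqrt{\rho_b},\qquad u(b)\le\rho_b+\beta\langle P_t\bar u_t\rangle_b.\tag{5}$$

Next we show that the iterates are stable, although the algorithm does not know $w$.

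**Lemma 2.** *Under A1, w.p.1 there is $\kappa<\infty$ such that $|\mathbb Q_t(s,a)|\le\kappa w(s)$ for all $t$, $s$ and $a$.*

**Proof.** Choose $\varepsilon>0$ with $\lambda'=(1+\varepsilon)\lambda<1$, take $D$ from A1, and put $\tilde w=w+D/\varepsilon$. Then $\beta E_x\tilde w(s')\le\lambda\tilde w(s)$, and $\tilde w(\tilde s)\le(1+\varepsilon)\tilde w(s)$ for states within distance one.

By (5), the supremum $Z$ of $|Q(b)-\langle\hat Y_{b,t}\rangle_b|$ over complete balls is finite w.p.1. Fix such a path and set
$$\kappa_0=\frac{(1+\varepsilon)C_r+Z+K}{1-\lambda'}.$$
We prove $|\mathbb Q_t|\le\kappa_0\tilde w$ by induction on $t$. The bound is trivial where no complete ball is available. Otherwise let $y=(s,a)$ and $b=b_t(y)$. Every $i\in I_b$ satisfies $i<t$, and $s_i$ is within distance one of $s$. Since $\hat Y_{b,i}$ is an integral against the kernel, the induction hypothesis bounds it pathwise:
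$$|\hat Y_{b,i}|\le(C_r+\lambda\kappa_0)\tilde w(s_i)\le(1+\varepsilon)(C_r+\lambda\kappa_0)\tilde w(s).$$
By (2) and $\tilde w\ge1$,
$$|\mathbb Q_t(y)|\le\big((1+\varepsilon)C_r+\lambda'\kappa_0+Z+K\big)\tilde w(s)=\kappa_0\tilde w(s).$$
Finally, $\tilde w\le(1+D/\varepsilon)w$. ∎

The following two lemmas take the place of ergodicity.

**Lemma 3.** *W.p.1, whenever $t_i\to\infty$ and $P_{t_i}$ converges weakly to $\mu$, we have $\mu(S_\infty)=1$.*

**Proof.** Fix a countable base of $S$. By Lévy's lemma, w.p.1 every basic set $O$ that is visited finitely often satisfies $\sum_tP_t(O)<\infty$. The portmanteau theorem then gives $\mu(O)\le\liminf_iP_{t_i}(O)=0$. These sets cover $S\setminus S_\infty$. ∎

**Lemma 4.** *Assume A3, and fix a path on which Lemma 3 holds. Let $g_t$ be Borel functions on $S$ with $|g_t|\le\kappa w$ for some $\kappa$, and with $\limsup^*g_t\le0$ on $C$. If $t_i\to\infty$ and $(x_{t_i})$ converges, then $\limsup_iP_{t_i}g_{t_i}\le0$.*

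**Proof.** Pass to a subsequence that attains the upper limit, and then to one along which $P_{t_i}$ converges weakly to a measure $\mu$ carried by $S_0$. By Lemma 3, $\mu(C)=1$.

Fix $\varepsilon>0$, and let $O_k$ be the interior of $\{s:g_t(s)\le\varepsilon\text{ for all }t\ge k\}$. These open sets increase, and by hypothesis they cover $C$. Therefore
$$\limsup_iP_{t_i}(O_k^c)\le\mu(O_k^c)\to0\quad\text{as }k\to\infty.$$
For $t_i\ge k$ and $n>0$,
$$P_{t_i}g_{t_i}\le\varepsilon+\kappa nP_{t_i}(O_k^c)+\kappa P_{t_i}\big(w\mathbf 1\{w>n\}\big).$$
Let $i$, then $k$, then $n$ tend to infinity. By A3(i), the upper limit is at most $\varepsilon$. ∎

We say that complete balls $b_i$ *shrink to* $x$ if their radii tend to zero and their centers tend to $x$. By Step 1, their creation times then tend to infinity. So (5) holds for large $i$, and any choice of $\tau_i\in I_{b_i}$ satisfies
$$\tau_i\to\infty,\qquad x_{\tau_i}\to x.\tag{6}$$

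**Lemma 5.** *Under A1 and A3, w.p.1 on $\mathcal E$ we have $\limsup^*u_t=0$ on $X_\infty$.*

**Proof.** Let $u_\infty=\lim_tu_t$. Monotonicity and upper semicontinuity give $\limsup^*u_t=u_\infty$. Put $G=\sup_{C\times A}u_\infty$, with $\sup\emptyset=0$. By (4), Lemma 4 applies to $g_t=\bar u_t-G$.

Take $x\in X_\infty$. For each $i\ge1$ there is a time $l\ge2^i$ with $x_l\in B(x,2^{-i})$. The ball $b_i=B(x_l,2^{-i})$ created at that time is a neighborhood of $x$, so it becomes complete. These balls shrink to $x$. Let $\tau_i$ maximize $P_t\bar u_t$ over $I_{b_i}$. By (5), for large $i$,
$$u_\infty(x)\le u(b_i)\le2^{-i}+\beta P_{\tau_i}\bar u_{\tau_i}.$$
Now (6) and Lemma 4 give $u_\infty(x)\le\beta G$. On $\mathcal E$ we have $C\times A\subseteq X_\infty$, so $G\le\beta G$. Hence $G=0$, and $u_\infty=0$ on $X_\infty$. ∎

We can now prove the main result.

**Theorem 1.** *Assume A1–A3, and let the learning policy be arbitrary. W.p.1 on $\mathcal E$,*
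$$\limsup{}^*|\mathbb Q_t-Q^*|=0\quad\text{on }C\times A.$$
*In particular, $\mathbb Q_t\to Q^*$ uniformly on compact subsets of $C\times A$. If $S$ is compact and $S_0=S$, then*
$$\lim_{t\to\infty}\sup_{s\in S}\sup_{a\in A}|\mathbb Q_t(s,a)-Q^*(s,a)|=0$$
*w.p.1 on the event that every nonempty open subset of $X$ is visited infinitely often.*

**Proof.** Fix a path in $\mathcal E$ on which (5) and Lemmas 2, 3 and 5 hold. Put
$$e=\limsup{}^*|\mathbb Q_t-Q^*|,\qquad G=\sup_{(s,a)\in C\times A}\frac{e(s,a)}{w(s)}.$$
By Lemma 2 and A2, $G$ is finite. By (4) and the continuity of $w$, Lemma 4 applies to $g_t=|V_t-V^*|-Gw$.

Let $x=(s,a)\in C\times A$, $t_i\to\infty$ and $y_i\to x$. Lemma 5 gives $u_{t_i}(y_i)\to0$. Thus $b_i=b_{t_i}(y_i)$ exists for large $i$, and by (3) these balls shrink to $x$. Let $\tau_i$ maximize $|\hat Y_{b_i,t}-Q^*(x)|$ over $I_{b_i}$. From (2) and (5),
$$|\mathbb Q_{t_i}(y_i)-Q^*(x)|\le K\rho_{b_i}+c\sqrt{\rho_{b_i}}+|\hat Y_{b_i,\tau_i}-Q^*(x)|.\tag{7}$$

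Let $F=|r|+\kappa w(s')$, with $\kappa$ from Lemma 2. Removing the truncation and using (1) and A1, we obtain
$$\begin{aligned}|\hat Y_{b_i,\tau_i}-Q^*(x_{\tau_i})|&\le E_{x_{\tau_i}}\big[F\mathbf 1\{F>c_{b_i}\}\big]+\beta P_{\tau_i}|V_{\tau_i}-V^*|\\&\le E_{x_{\tau_i}}\big[F\mathbf 1\{F>c_{b_i}\}\big]+\beta P_{\tau_i}g_{\tau_i}+\lambda Gw(s_{\tau_i}).\end{aligned}$$
We apply (6) to the three terms. The first tends to zero by A3(i), because $c_{b_i}\to\infty$. The second has a nonpositive upper limit by Lemma 4. The third tends to $\lambda Gw(s)$.

Both $Q^*(x_{\tau_i})$ and $Q^*(y_i)$ tend to $Q^*(x)$, so (7) yields $e(x)\le\lambda Gw(s)$. Hence $G\le\lambda G$, which forces $G=0$. Uniformity on compact sets follows by extracting convergent subsequences. In the last case of the theorem, $X_\infty=X$ and $C=S$. ∎

### 3.2. The recurrence condition

A method that succeeds outside $\mathcal E$ in one model must converge to a wrong answer in another.

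**Proposition 1.** *Fix any learning policy and any estimators $\hat Q_t$. Suppose that in some weakly continuous model, on an event of positive probability, $\mathcal E$ fails and $\hat Q_t\to Q^*$ pointwise on $S_\infty\times A$. Then there is a weakly continuous model with the same transitions in which, with positive probability, $\hat Q_t$ converges to a wrong value at some point of $S_\infty\times A$.*

**Proof.** By separability, there are a fixed ball $B(z,\rho)$ and a sub-event $\mathcal D$ of positive probability on which this ball meets $S_\infty\times A$ but is visited finitely often. Put $\phi(x)=\frac12(1-\operatorname{dist}(x,z)/\rho)^+$.

Add an independent Bernoulli$(\phi(x))$ bonus to the reward at $x$. The new model is weakly continuous. By monotonicity of the Bellman operator, its optimal Q-function is at least $Q^*+\phi$.

Couple the two runs so that they agree until the first bonus is paid. Given the original run, they agree forever with probability $\prod_t(1-\phi(x_t))$, which is positive on $\mathcal D$. In that case the new run converges to $Q^*$ on $B(z,\rho)\cap(S_\infty\times A)$, where $\phi>0$. ∎

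Conversely, $\mathcal E$ can be enforced in every model. Fix a probability measure $\nu$ of full support on $A$. An *$\epsilon_t$-greedy* policy draws $a_t$ from $\nu$ with probability $\epsilon_t$. Otherwise it takes an action that maximizes $\mathbb Q_t(s_t,\cdot)$ to within $1/(t+1)$.

**Corollary 1.** *Assume A1–A3.*

*(a) If $\epsilon_t$ is a positive constant, or if $\epsilon_t=\bar u_t(s_t)$, then $\Pr(\mathcal E)=1$.*

*(b) If $\epsilon_t=\bar u_t(s_t)$, $S$ is compact and $S_0=S$, then w.p.1 we have $\epsilon_t\to0$, $\sup_a|\mathbb Q_t-Q^*|(s_t,a)\to0$, and*
$$V^*(s_t)-E\Big[\sum_{k\ge0}\beta^kr_{t+k}\,\Big|\,\mathscr G_t\Big]\to0.\tag{8}$$

**Proof.** (a) Fix a countable base of $X$ consisting of products $O\times O'$. By Lévy's lemma, w.p.1 every such set that is visited finitely often satisfies
$$\sum_t\epsilon_t\mathbf 1\{s_t\in O\}\,\nu(O')<\infty.\tag{9}$$
Suppose $x\in(S_\infty\times A)\setminus X_\infty$. Then some ball $B(x,2\rho)$ is not visited after some time $t_0$. Every ball of the algorithm that meets $B(x,\rho)$ therefore has radius at least $\min\{\rho,1/(t_0+2)\}$. By (3), $u_t$ is bounded away from zero on $B(x,\rho)$, uniformly in $t$.

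Choose a basic set with $x\in O\times O'\subseteq B(x,\rho)$. The trajectory enters $O$ infinitely often, and $\epsilon_t$ is bounded away from zero at those times. This contradicts (9).

(b) Every subsequence of $(s_t)$ has a further subsequence converging to a point of $S_\infty$. The first two claims thus follow from (4), Lemma 5 and Theorem 1. They imply that the bounded variables $\Delta_t=E[V^*(s_t)-Q^*(x_t)|\mathscr G_t]\ge0$ tend to zero.

Telescoping (1) shows that the left side of (8) equals $E[\sum_k\beta^k\Delta_{t+k}|\mathscr G_t]$. For $t\ge n$, this is at most $H\,E[\sup_{k\ge n}\Delta_k|\mathscr G_t]$, which tends to $H\sup_{k\ge n}\Delta_k$ by martingale convergence. Let $n\to\infty$. ∎

The policy in (b) is therefore greedy in the limit, in the sense of [23], and asymptotically optimal. No irreducibility is assumed.

### 3.3. Finite-time bounds

Suppose now that $|r_t|\le R_{\max}$, and that $|Q^*(x)-Q^*(y)|\le L\operatorname{dist}(x,y)$ whenever $\operatorname{dist}(x,y)<1$. Let $\sigma>0$ be a conditional sub-Gaussian constant, as in Lemma 1, for
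$$W_t=r_t+\beta V^*(s_{t+1})-Q^*(x_t).$$
The choice $\sigma=HR_{\max}$ is always valid. Put $V_{\max}=H(R_{\max}+K)$. Let $\chi=0$ if $c\ge V_{\max}$, and $\chi=V_{\max}^3/c^2$ otherwise. Finally, set
$$\Lambda=\max\{R_{\max},\,2L+\sigma+K+\chi\}.$$

**Theorem 2.** *(a) For every learning policy, with probability at least $1-\delta$,*
$$|\mathbb Q_t(y)-Q^*(y)|\le H\Lambda\,u_t(y)\quad\text{for all }t\text{ and }y.$$
*W.p.1 the same holds with a finite random constant in place of $\Lambda$.*

*(b) Let $z\in(0,1)$, and let $M$ balls of radius $z/16$ cover $X$. Suppose that, given $\mathscr F_t$, each of them is entered in the next $\tau$ steps with probability at least $1/2$, for all $t<T-\tau$. Put $\Gamma=2\ln(4MT^3/\delta)$. If $T\ge180\,\tau H\Gamma z^{-2}$, then $\sup_yu_T(y)\le z$ with probability at least $1-\delta/T^2$.*

**Proof.** (a) Induction gives $|\mathbb Q_t|\le V_{\max}$ and $|Y_t|\le V_{\max}$. So truncation changes a target by at most $V_{\max}\mathbf 1\{V_{\max}>c_b\}\le\chi\rho_b$. By Lemma 1, with probability at least $1-\delta$ all complete balls satisfy $|\langle W_t\rangle_b|\le\sigma\rho_b$. W.p.1 this holds with a finite random constant in place of $\sigma$.

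We use induction on $t$. If no complete ball contains $y$, the error is at most $HR_{\max}$ and $u_t(y)=1$. Otherwise let $b=b_t(y)$. For $i\in I_b$,
$$Y_i=Q^*(x_i)+W_i+\beta(V_i-V^*)(s_{i+1}),$$
and the induction hypothesis gives $|V_i-V^*|(s_{i+1})\le H\Lambda U_i$. Therefore
$$|\mathbb Q_t(y)-Q^*(y)|\le(K+\chi+2L+\sigma)\rho_b+\beta H\Lambda\langle U_i\rangle_b\le H\Lambda u(b).$$

(b) Let $\theta=(1+\beta)/2$. Starting at time 1, form one stage for each $k\ge0$ with $\theta^k>z$. Stage $k$ consists of $J_k=\lceil88\Gamma\theta^{-2k}\rceil$ blocks of $\tau$ steps. The total length is at most
$$\frac{89\,\tau\Gamma z^{-2}}{1-\theta^2}\le178\,\tau H\Gamma z^{-2}\le T-1.$$
By the Azuma–Hoeffding inequality, a given covering ball is visited fewer than $J_k/4$ times in stage $k$ with probability at most $e^{-J_k/8}\le e^{-\Gamma}$. The union of these events has probability at most $MTe^{-\Gamma}\le\delta/T^2$. We work outside it.

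Suppose $\sup u\le\eta:=\theta^k$ when stage $k$ begins, and fix $y$. The set $B(y,\eta/8)$ contains a covering ball, so the stage visits it at least $22\Gamma\eta^{-2}$ times. Skip the first $\lceil4/\eta\rceil\le5\Gamma\eta^{-2}$ of these visits. The next one occurs at a time $l\ge4/\eta$, so it creates a ball $b$ with $\rho_b\in(\eta/4,\eta/2]$.

This ball contains $B(y,\eta/8)$, and its quota is at most $17\Gamma\eta^{-2}$. It is therefore completed within the stage, with
$$u(b)\le(1-\beta)\eta/2+\beta\eta=\theta\eta.$$
Thus $\sup u\le\theta^{k+1}$ when the stage ends, and induction on $k$ finishes the proof. ∎

Taking $z=\varepsilon/(H\Lambda)$ shows that $\tilde O(\tau H^3\Lambda^2\varepsilon^{-2})$ steps give accuracy $\varepsilon$. This bound involves a hitting time and $\varepsilon^{-2}$, where [9] has a covering time and $\varepsilon^{-3}$. We now return to the setting of [1].

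**Corollary 2.** *Let $S\subset\mathbb R^d$ be compact, with $\operatorname{vol}(S\cap B(s,\rho))\ge c_0\rho^d$ for some $c_0>0$, all $s\in S$ and all $\rho\le1$. Let $A$ be finite, the rewards bounded, $Q^*$ Lipschitz, and the transition density bounded away from zero. Suppose each action has probability at least $p_t$ given $\mathscr G_t$, where $p_t$ is deterministic.*

*If $\sum_tp_t=\infty$, then $\|\mathbb Q_t-Q^*\|_\infty\to0$ w.p.1. If $p_t=\Omega(t^{-\gamma})$ with $0\le\gamma<1$, then w.p.1*
$$\|\mathbb Q_t-Q^*\|_\infty=O\Big(\big(\ln t/t^{1-\gamma}\big)^{1/(d+2)}\Big).$$

**Proof.** Given $\mathscr F_{t-1}$, a ball of radius $\rho\le1$ contains $x_t$ with probability at least a constant times $p_t\rho^d$. Lévy's lemma and Theorem 1 give the first claim.

For the second, the hitting condition of Theorem 2(b) holds with $M=O(z^{-d})$ and $\tau=O(T^\gamma z^{-d})$. Take $z$ to be a large multiple of $(\ln T/T^{1-\gamma})^{1/(d+2)}$. Then apply the Borel–Cantelli lemma and Theorem 2(a). ∎

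The model hypotheses of this corollary follow from A1, A2 and Lemma 1 of [1], except for the volume bound, which is used implicitly in the proof of Lemma 2 there. For $\gamma=0$, the rate is the optimal one for Lipschitz regression [24]. Its exponent was already attained in [10], with tuning that depends on $d$. The present algorithm uses neither $d$ nor $\gamma$.

## 4. Illustrative examples

**Inventory with lost sales.** The numerical example of [1] has $S=[0,1]^4$. An action refills at most one item, after which each stock falls by an independent uniform demand and is cut off at zero. Stock-outs have positive probability, so there is no transition density, and the theorem of [1] does not apply.

The model is weakly continuous. By Lemma 3, on $\mathcal E$ the nonempty closed set $S_\infty$ contains the support of $P(\cdot|s,a)$ for all $s\in S_\infty$ and $a\in A$. This support is the box below the post-order stock vector. Refilling the items in turn shows that $(1,1,1,1)\in S_\infty$, and hence $S_\infty=S$. Under either policy of Corollary 1, the algorithm therefore converges uniformly w.p.1.

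**Inventory with backlogs.** Let $S=\mathbb R$, $A=[0,\bar a]$, $s'=s+a-\omega$ and $r=-a-|s'|$, where the demand $\omega$ has a finite mean. The model is weakly continuous with $w(s)=w_0+|s|$ and $w_0$ large. Theorem 1 applies even if the demand has infinite variance.

We finish with two limitations of the original algorithm. At time $t$, it updates each earlier pair with action $a_t$ whose state is within $r_t$ of $s_t$. (In this discussion $r_t$ denotes the radius, as in [1].) The $n$th update of a pair has step size $f(n)$. The algorithm then interpolates the first $\lfloor t^{\gamma_1}\rfloor$ pairs.

**Proposition 2.** *Run the algorithm of [1] on $S=[0,1]$ with independent uniform next states and radii $r_t\to0$.*

*(a) Take one action and independent fair Bernoulli rewards. Let $f(n)=(n+1)^{-q}$ with $1/2<q<\gamma_1<1$, and let $r_t=\Omega(t^{-1/2})$. For every interpolation method, the Lipschitz constants of the interpolants are unbounded w.p.1.*

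*(b) Take two actions and reward identically one. There is a learning policy under which $X_\infty=X$ w.p.1, but convergence fails with probability at least $1/2$.*

**Proof.** (a) Fix $\gamma\in(q,\gamma_1)$. By a union bound and the Borel–Cantelli lemma, for large $t$ every open subinterval of length $t^{-\gamma}$ contains an interpolated state. Also $r_t\gg t^{-\gamma}$. So near one endpoint of $(s_t-r_t,s_t+r_t)$ there are two interpolated states, at most $2t^{-\gamma}$ apart, of which exactly one is updated at time $t$.

Given $\mathscr F_t$ and $s_{t+1}$, the difference of their new estimates takes two equally likely values, at least $(t+1)^{-q}$ apart. With conditional probability at least $1/2$, the next interpolant thus has Lipschitz constant at least $t^\gamma(t+1)^{-q}/4$. By Lévy's lemma, this happens infinitely often.

(b) Choose nonconsecutive times $0<t_1<t_2<\cdots$ with $\sum_kr_{t_k}\le1/4$. Use the first action at these times and at time 0, and use the second action otherwise. Then $X_\infty=X$ w.p.1. With probability at least $1-2\sum_kr_{t_k}\ge1/2$, the pair $x_0$ is never updated. Its interpolated value then stays at $1$, whereas $Q^*\equiv H$. ∎

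The exponents $q=0.501$ and $\gamma_1=0.98$, used for the four-dimensional experiment in [1], lie in the range of part (a).

## 5. Conclusions

With its radii selected by a second Bellman recursion, shrinking-ball Q-learning converges under the counterpart of the classical condition for finite MDPs. That condition is necessary, and it can be enforced without knowledge of the model. The result removes the density, exploration-rate and interpolant hypotheses of [1], and it extends to Polish state spaces, compact action spaces and unbounded rewards.

The finite-time bounds require bounded rewards and a Lipschitz $Q^*$, and we do not claim that their dependence on the horizon is optimal. It also remains open how many of the $O(t\ln t)$ balls can be discarded without losing Theorem 1.
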